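# Counting the Projections that Obstruct Polynomial Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensitive property can be hidden from a linear classifier by deleting one well-chosen direction from the data. We ask how many directions must be deleted if the classifier is a polynomial. We use the model of Haghighatkhah, Meulemans, Speckmann, Urhausen, and Verbeek: points in $\mathbb R^d$ carry $k$ linearly separable binary properties, and projections must hide the first property while preserving the separating hyperplanes of the others. Let $M=\binom{k+D-1}{D}$. Against polynomials of degree $D$, their Helly-type argument shows that $\min(d,M)-k+1$ projections suffice whenever any number does.

We first prove that this is exactly the worst case, for all $D\ge2$ and $d\ge k\ge2$. The lower bound holds even if all $2^k$ labels occur and the classifiers for the other properties may be retrained. Second, we show that the worst case is typical. For fixed $D\ge3$, growing $k$, and hyperplanes chosen in advance, almost every set of $o(d^D)$ points needs at least $(1-o(1))\min(d,M)$ projections. For $D=2$ this holds only up to a constant factor.

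**Keywords:** projection, polynomial classifiers, Helly numbers, cubature

## 1 Introduction

Learned representations often reveal properties, such as gender or race, that should not influence a decision. A popular remedy is to project the data along directions that carry the unwanted property [17]. Every projection also discards other information, so one would like to use few of them.

Haghighatkhah et al. [10] gave a geometric model of this task, in which one property must become inseparable while $k-1$ others stay separated. They proved that one projection defeats linear classifiers if every combination of properties occurs. For stronger classifiers they bounded the number of projections by a Helly number. This is an upper bound. The only lower bound that they discuss is a remark on $(1,2)$-separability, which has no finite Helly number. It is therefore not clear whether a large Helly number reflects a real cost, or only the cost of one construction.

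Later work refined the removal of linear information [3, 9] and proposed methods against nonlinear classifiers [1, 18]. Quirke and Belrose [16] showed that hiding a property from polynomial predictors, in the sense of expected loss, amounts to matching the moments of the classes. They, and earlier Kleindessner et al. [11], use projections to match second moments approximately. We know of no result that determines how many projections polynomial classifiers require when other properties must be preserved.

The question is also related to algebraic geometry. Weddle loci describe the single projections after which a point set imposes unusually few conditions on polynomials [5]. Sets that impose dependent conditions are studied through the Cayley–Bacharach property [12] and, for quadrics, through the Gale transform [8]. The Kneser-type theorem of Mirandola and Zémor [15] implies that a minimally dependent set of $m$ points, in degree $D$, spans at most $(m-2)/D$ dimensions. This is sharp on rational normal curves. For $D\ge3$ we need a bound of $o(m)$, and we obtain it from the assumption that the set has a generic projection.

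**Problem statement.** Let $P$ be a set of $n$ points in $\mathbb R^d$ with strictly linearly separable *properties* $a_1,\dots,a_k\colon P\to\{-1,1\}$, where $d\ge k\ge2$. The *label* of $p$ is $(a_1(p),\dots,a_k(p))$. We are given hyperplanes $H_2,\dots,H_k$, with linearly independent normals, that strictly separate $a_2,\dots,a_k$. Let $K$ be the $(d-k+1)$-dimensional space of vectors parallel to all of them. A set in $\mathbb R^d$ is in *general position* if any $d+1$ or fewer of its points are affinely independent.

Projecting along $r$ orthonormal vectors with span $W$ means applying the orthogonal projection $\pi_W$ onto $W^\perp$. Points keep their labels, even if their images coincide. As in [10], the projections are *separation preserving* if $W\subseteq K$. They are *separability preserving* if $a_2,\dots,a_k$ remain strictly linearly separable, possibly by other hyperplanes.

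Fix $D\ge2$. A property is *$D$-separable* if some polynomial of degree at most $D$ is positive on one class and negative on the other. This is the model behind support vector machines with a polynomial kernel. Let $\rho(P)$ be the least number of separation preserving projections after which $a_1$ is not $D$-separable, with $\rho(P)=\infty$ if no number suffices. Throughout,
$$M=\binom{k+D-1}{D}$$
is the dimension of the space of polynomials of degree at most $D$ in $k-1$ variables.

**Contributions and organization.** Section 2 specializes the Helly bound of [10]: if $\rho(P)$ is finite, then $\rho(P)\le\min(d,M)-k+1$. Section 3 shows that this bound is attained for all $d$, $k$, and $D$, also for separability preserving projections. In particular, for $d\le M$ one may have to discard everything except the $k-1$ coordinates that the other classifiers read. For cubic classifiers in $\mathbb R^{300}$ this already happens with $k=12$.

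Section 4 shows that for $D\ge3$ almost every set of $o(d^D)$ points has $\rho(P)\ge(1-o(1))\min(d,M)$. The order $d^D$ cannot be improved. Appendix A gives an exact formula for $D=2$ and affinely independent points, which shows that quadratic classifiers are an exception. Appendix B contains one deferred proof.

## 2 Polynomial separability

We first describe inseparability by linear algebra. A *relation* on a family of points $(x_p)_{p\in P}$ is a nonzero vector $\mu\in\mathbb R^P$ with
$$\sum_p\mu_p\,g(x_p)=0\qquad\text{for all polynomials $g$ of degree at most $D$.}$$
Equivalently, it is a linear dependence among the evaluation functionals $\mathrm{ev}_{x_p}\colon g\mapsto g(x_p)$. A *certificate* is a relation with $a_1(p)\mu_p\ge0$ for all $p$. Relations and certificates remain valid when an affine map is applied to the points. The theorems of Gordan and Carathéodory, applied to the vectors $a_1(p)\,\mathrm{ev}_{x_p}$, give the following.

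**Fact 1.** *Property $a_1$ is not $D$-separable if and only if there is a certificate. If the points lie in a $j$-dimensional flat, then a certificate with minimal support has at most $\binom{j+D}{D}+1$ nonzero entries.*

Let $T\colon\mathbb R^d\to\mathbb R^{k-1}$ be the affine map that lists the signed distances to $H_2,\dots,H_k$. It is surjective, and $T\circ\pi_W=T$ whenever $W\subseteq K$. The next statement is the Helly bound of [10] for $D$-separability. We repeat the argument in our notation.

**Theorem 2 ([10]).** *We have $\rho(P)<\infty$ if and only if $T(P)$ has a certificate. In that case $\rho(P)\le\min(d,M)-k+1$.*

*Proof.* If $W\subseteq K$, then every certificate for $\pi_W(P)$ is one for $T(P)$. Conversely, let $\mu$ be a certificate for $T(P)$ with minimal support $S$. The choice $W=K$ gives $\rho(P)\le d-k+1$.

Let $B$ be the space of directions of $\operatorname{aff}S$, let $j=\dim\operatorname{aff}T(S)$, and choose $W=B\cap K$. On $\operatorname{aff}S$ the maps $T$ and $\pi_W$ have the same fibers. Hence $\pi_W(S)$ is an affine image of $T(S)$, and $\mu$ is a certificate for $\pi_W(P)$. By Fact 1,
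$$\dim W=\dim B-j\le\binom{j+D}{D}-j.$$
The right-hand side is nondecreasing in $j$, so it is at most $M-k+1$. ∎

The Helly bound can be far from tight for other classifiers. Consider $(1,\infty)$-separability, which fails when each class has a point in the convex hull of the other. The bound in [10] is $\min(k,d-k+1)$, but two projections suffice whenever any number does. Indeed, if $T(p)$ lies in the image of the convex hull of the other class, then $T(p)=T(x)$ for some $x$ in that hull, and we project along $p-x$. We do this once for each class.

## 3 Worst-case point sets

In this section we show that Theorem 2 cannot be improved by even one projection. Let $e=\lfloor D/2\rfloor$. The construction has three steps:

1. We find an inseparable set $Q\subset\mathbb R^{k-1}$ whose positive class is small enough for interpolation in degree $e$.
2. We show that the support of every certificate in a lift of $Q$ lies in a $(k-1)$-dimensional flat.
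3. We replace one point by a cluster that supplies the missing labels and forces the projections to be nearly separation preserving.

The positive class in Step 1 is the node set of a Gaussian cubature formula of Berens, Schmid, and Xu [4], whose construction we include.

**Lemma 3.** *There is a finite set $Q=Q_+\cup Q_-\subset\mathbb R^{k-1}$ in general position, with $a_1=\pm1$ on $Q_\pm$, such that:*

- *(a) every function on $Q_+$ is the restriction of a unique polynomial of degree at most $e$;*
- *(b) no $M$ or fewer points of $Q$ carry a relation;*
- *(c) $Q$ and all its sufficiently small perturbations have a certificate;*
- *(d) the origin belongs to $Q_+$, no other point of $Q$ has a zero coordinate, and $Q_-$ meets every open orthant.*

*Proof.* For $s\in\mathbb R^{k-1}$ let $\sigma(s)\in\mathbb R^{k-1}$ list the elementary symmetric polynomials of degrees $1,\dots,k-1$ in $s$. For a polynomial $g$ of degree at most $D$ define
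$$\Lambda(g)=\int_{[0,1]^{k-1}}g(\sigma(s))\prod_{i<j}(s_i-s_j)^2\,ds .$$
The entries of $\sigma$ are algebraically independent, so $\Lambda(g)>0$ if $g$ is nonzero and nonnegative.

Put $N=e+k-1$. The integrand has degree at most $D+2(k-2)\le2N-1$ in each variable. Gauss quadrature integrates univariate polynomials of this degree exactly, using $N$ distinct nodes and positive weights. Apply it in every variable. Tuples with a repeated node contribute zero, and two other tuples have the same image under $\sigma$ exactly if they are permutations of each other. Hence
$$\Lambda=\sum_{q\in Q_+}\alpha_q\,\mathrm{ev}_q,\qquad \alpha_q>0,\qquad |Q_+|=\binom{e+k-1}{k-1}.$$
A polynomial $g$ of degree at most $e$ that vanishes on $Q_+$ has $\Lambda(g^2)=0$, so $g=0$. The space of all polynomials of degree at most $e$ has dimension $|Q_+|$, and (a) follows.

Next, $\Lambda$ is interior to the convex cone generated by all evaluation functionals. Otherwise a supporting hyperplane would give a nonzero, nonnegative $g$ with $\Lambda(g)\le0$. Take a small simplex around $\Lambda$ in this cone and write its vertices as positive combinations of evaluations. This gives a finite set $Q_-$ such that $\sum_{q\in Q_+}\alpha_q\mathrm{ev}_q$ is interior to the cone generated by the $\mathrm{ev}_q$ with $q\in Q_-$. That condition yields a certificate. It survives adding points to $Q_-$ and moving all points slightly, which gives (c).

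Pick $q_0\in Q_+$ and add to $Q_-$ a point in each open orthant with apex $q_0$. Now perturb all points so that (b) holds, the set is in general position, and no two points share a coordinate. Each of these conditions holds outside the zero set of a nonzero polynomial, and (a) survives a small perturbation. Translating $q_0$ to the origin gives (d). ∎

Step 2 uses a squaring argument that is familiar from flat moment matrices [7].

**Lemma 4.** *Let $x_q\in\mathbb R^d$ satisfy $T(x_q)=q$ for all $q\in Q$. If $(x_q)_{q\in Q}$ has a certificate with support $S$, then $|S|\ge M+1$, and the points $x_q$ with $q\in S$ lie in a $(k-1)$-dimensional flat.*

*Proof.* The certificate $\mu$ is also a relation on $Q$. By Lemma 3(b), $|S|\ge M+1$, and no nonzero polynomial of degree at most $D$ vanishes on $S$.

Let $g$ be a polynomial on $\mathbb R^d$ of degree at most $e$. By Lemma 3(a) there is a polynomial $\hat g$ on $\mathbb R^{k-1}$ of degree at most $e$ with $\hat g(q)=g(x_q)$ for $q\in Q_+$. Apply $\mu$ to $(g-\hat g\circ T)^2$. The terms from $Q_+$ vanish and all other terms are nonpositive. Hence
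$$g(x_q)=\hat g(q)\qquad\text{for all }q\in S.\tag{1}$$

Let $f$ be a coordinate function of $\mathbb R^d$, and suppose that $\hat f$ has degree $j\ge2$. Let $z$ be a coordinate function of $\mathbb R^{k-1}$. Then $g=f\cdot(z\circ T)^{e+1-j}$ has degree at most $e$. By (1), applied to $f$ and to $g$, the polynomial $\hat f z^{e+1-j}-\hat g$ vanishes on $S$. Its degree is exactly $e+1\le D$, a contradiction.

Thus $\hat f$ is affine. By (1), every coordinate of $x_q$ is an affine function of $q\in S$. ∎

**Theorem 5.** *For all $D\ge2$ and $d\ge k\ge2$ there is a set $P\subset\mathbb R^d$ in general position, with $k$ strictly linearly separable properties and all $2^k$ labels, such that*
$$\rho(P)=\min(d,M)-k+1 .$$
*Moreover, every shorter sequence of projections that keeps $a_2,\dots,a_k$ $D$-separable also keeps $a_1$ $D$-separable.*

*Proof.* Write $R=\min(d,M)-k+1$. Property $a_i$ will be the sign of the $i$-th coordinate, and $H_i$ the hyperplane on which that coordinate vanishes. Thus $T$ lists coordinates $2,\dots,k$.

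Lift $Q$ to a set $P_0\subset\mathbb R^d$ by choosing the other coordinates generically, with first coordinate of sign $a_1$. Since $Q$ is in general position, so is $P_0$. We claim:
$$\text{if $W\subseteq K$ and $\dim W<R$, then $a_1$ is $D$-separable in $\pi_W(P_0)$.}\tag{2}$$
Otherwise, let $S\subseteq P_0$ be the support of a certificate. By Lemma 4 and general position, $S$ spans at least $\min(d,M)$ dimensions, while $\pi_W(S)$ spans at most $k-1$. This contradicts $\dim W<R$.

Let $p_0\in P_0$ be the lift of the origin. It lies on $H_2,\dots,H_k$. Let $O$ contain one point from each of the $2^{k-1}$ open cells of these hyperplanes. For $2\le i\le k$ let $v_i$ be a unit normal of $H_i$. Choose a finite set $G_i\subset H_i$ such that every polynomial of degree at most $D$ that vanishes on $G_i$ vanishes on $H_i$. Replace $p_0$ by the points
$$p_0+\varepsilon x\quad(x\in O)\qquad\text{and}\qquad p_0+\varepsilon x\pm\varepsilon^2v_i\quad(x\in G_i,\ 2\le i\le k).$$
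Move each new point by at most $\varepsilon^3$, so that the resulting set $P_\varepsilon$ is in general position and avoids all $H_i$.

For small $\varepsilon$ the new points have $a_1=1$ and meet every cell. By Lemma 3(d), all labels occur. By Lemma 3(c), $T(P_\varepsilon)$ has a certificate, so $\rho(P_\varepsilon)\le R$ by Theorem 2. It remains to prove the second statement of the theorem for some such $\varepsilon$, since that statement implies $\rho(P_\varepsilon)\ge R$.

Suppose that it fails for a sequence $\varepsilon\to0$, with subspaces $W_\varepsilon$ of dimension less than $R$. After passing to a subsequence, the $W_\varepsilon$ have the same dimension and converge to a subspace $W$.

Fix $i\ge2$. Some polynomial $g_\varepsilon$ of degree at most $D$ separates $a_i$ in $P_\varepsilon$ and is invariant under translation by $W_\varepsilon$. Scale the polynomial $x\mapsto g_\varepsilon(p_0+\varepsilon x)$ so that its coefficient vector has norm one. Along a subsequence it converges to a nonzero polynomial $g$ that is invariant under translation by $W$. For $x\in G_i$, the scaled polynomial has opposite signs at two points that tend to $x$. Hence $g$ vanishes on $G_i$, on $H_i$, and on $H_i+W$. Since $g\ne0$, we get $W\subseteq H_i$.

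This holds for every $i\ge 2$, so $W\subseteq K$. By (2), some polynomial $f$ of degree at most $D$ has $a_1(p)f(\pi_W(p))>0$ for all $p\in P_0$. By continuity, $f$ also separates $a_1$ in $\pi_{W_\varepsilon}(P_\varepsilon)$ for small $\varepsilon$ in the subsequence. This is a contradiction. ∎

Separability preserving projections preserve some choice of separating hyperplanes. If all labels occur, then the normals of these hyperplanes are independent, and Theorem 2 applies. So for point sets with all labels, $\min(d,M)-k+1$ is also the exact worst case for separability preserving projections.

## 4 Generic point sets

The sets in Theorem 5 are carefully designed. We now show that almost every point set is nearly as difficult, regardless of how $a_1$ is assigned. The hyperplanes are fixed first, and "almost every" refers to Lebesgue measure. The projections may depend on the points. For $m\ge2$ define
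$$\lambda(m)=\min\Bigl(1,\frac{\ln m}{k-1}\Bigr)^{(D-2)/2}.$$
This function is nondecreasing and takes values in $(0,1]$. For fixed $D\ge3$ it tends to zero if $k\to\infty$ and $m$ is polynomial in $k$.

The proof again has three steps:

1. We show that the support of a relation spans few dimensions compared to its size, if its image under $T$ is generic.
2. If the support lies in a proper flat after projection, then Step 1 forces many projections.
3. If the support spans the whole projected space, then the relation imposes more conditions than the choice of $W$ can meet.

For subspaces $E,U\subseteq\mathbb R^m$, let $EU$ be the span of all coordinatewise products of a vector in $E$ and a vector in $U$. Given $q_1,\dots,q_m\in\mathbb R^{k-1}$, let $E$ consist of the vectors of values at these points of polynomials of degree at most $D-2$. We call $(q_1,\dots,q_m)$ *expanding* if the following holds. Whenever $\mu\in\mathbb R^m$ has no zero entry and a subspace $U$ satisfies
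$$\sum_{i=1}^m\mu_i\,g_i\,f_i\,f'_i=0\qquad\text{for all }g\in E\text{ and }f,f'\in U,\tag{3}$$
we have $\dim EU\ge\dim U/\lambda(m)$.

The next proof bounds a rank by comparing a trace with a Frobenius norm, as in [2]. Deriving dimension expansion from a norm estimate is an idea of Lubotzky and Zelmanov [13].

**Lemma 6.** *Almost every $m$-tuple of points in $\mathbb R^{k-1}$ is expanding.*

*Proof.* Write $\lambda=\lambda(m)$. We pass to complex subspaces. Multiplying the $i$-th coordinate of $U$ by a square root of $\mu_i$ changes neither $\dim U$ nor $\dim EU$. So we may assume that all $\mu_i=1$.

For $v=(v_1,\dots,v_m)\in(\mathbb C^k)^m$, let $E(v)\subseteq\mathbb C^m$ consist of the vectors of values of homogeneous polynomials of degree $D-2$. For $v_i=(1,q_i)$ this is the complexification of $E$. Call $v$ *bad* if some subspace $U\subseteq\mathbb C^m$ satisfies (3) for $E(v)$ and has $\dim E(v)U<\dim U/\lambda$.

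For each value of $\dim U$, these conditions define a Zariski closed set of pairs $(v,U)$. Grassmannians are projective varieties, so the set of bad $v$ is Zariski closed. It is also invariant under multiplying $v_i$ by a scalar $c\ne0$, since we can divide the $i$-th coordinate of $U$ by a square root of $c^{D-2}$. Hence, if some $v$ is not bad, then some $v$ of the form $v_i=(1,q_i)$ with complex $q_i$ is not bad. The bad tuples $(q_i)$ then lie in the zero set of a nonzero polynomial, whose real points have measure zero. It thus suffices to find one $v$ that is not bad.

Let $\tau=\min(1,\ln m/(k-1))$. There are unit vectors $v_1,\dots,v_m\in\mathbb C^k$ whose Hermitian products satisfy $|\langle v_i,v_j\rangle|^2\le\tau$ for $i\ne j$. This is trivial for $\tau=1$. Otherwise a uniformly random unit vector violates the condition against a fixed one with probability $(1-\tau)^{k-1}\le1/m$, so we can choose the vectors one at a time.

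Let $G_{ij}=\langle v_i,v_j\rangle^{D-2}$. Then $G_{ii}=1$ and $|G_{ij}|\le\lambda$ for $i\ne j$. Expanding the power gives $G=\sum_\alpha g^\alpha(g^\alpha)^*$ with vectors $g^\alpha\in E(v)$.

Let $U$ satisfy (3), with $u=\dim U>0$ and an orthonormal basis $f^1,\dots,f^u$. The orthogonal projector $\Pi=\sum_\beta f^\beta(f^\beta)^*$ has $\operatorname{tr}\Pi=\sum_{i,j}|\Pi_{ij}|^2=u$. By (3),
$$\sum_{i,j}G_{ij}\,(\Pi_{ij})^2=\sum_{\alpha,\beta,\gamma}\Bigl|\sum_i g_i^\alpha f_i^\beta f_i^\gamma\Bigr|^2=0.$$
Put $\delta=\sum_i(\Pi_{ii})^2$. Separating the diagonal terms gives $\delta\le\lambda(u-\delta)$, that is, $\delta\le\lambda u/(1+\lambda)$.

Now let $X_{ij}=G_{ij}\Pi_{ij}$. Then $X=\sum_{\alpha,\beta}(g^\alpha f^\beta)(g^\alpha f^\beta)^*$ is positive semidefinite, its range lies in $E(v)U$, and its trace is $u$. Furthermore,
$$\sum_{i,j}|X_{ij}|^2\le\delta+\lambda^2(u-\delta)=\lambda^2u+(1-\lambda^2)\delta\le\lambda u.$$
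The Cauchy–Schwarz inequality for the nonzero eigenvalues of $X$ gives $\operatorname{rank}X\ge u^2/(\lambda u)=u/\lambda$. Hence $v$ is not bad. ∎

For points $x_1,\dots,x_m$, let $h$ denote the dimension of the space of vectors of values of polynomials of degree at most $D-1$ at these points.

**Corollary 7.** *Suppose that $x_1,\dots,x_m$ span a $t$-dimensional flat, carry a relation without zero entries, and have an expanding affine image in $\mathbb R^{k-1}$. Then*
$$h\ge\frac{t+1}{\lambda(m)}\qquad\text{and}\qquad m-(t+1)\ge\frac{m}{1+\lambda(m)}.$$

*Proof.* Let $\mu$ be the relation, and let $U$ consist of the vectors of values of affine functions at the $x_i$. Then $\dim U=t+1$ and (3) holds. Every vector in $EU$ comes from a polynomial of degree at most $D-1$, which gives the first inequality.

The vectors that come from polynomials of degree at most $D-1$ are orthogonal to $U$ under the nondegenerate form $\sum_i\mu_if_if_i'$. Hence $m\ge h+t+1\ge(1+1/\lambda(m))(t+1)$, which is equivalent to the second inequality. ∎

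For Step 3, associate with $x_i\in\mathbb R^t$ the linear form $L_i=\xi_0+x_{i1}\xi_1+\dots+x_{it}\xi_t$. The coefficients of $L_i^j$ are, up to fixed positive factors, the monomials of degree at most $j$ evaluated at $x_i$. So a nonzero $\mu$ is a relation exactly if $\sum_i\mu_iL_i^D=0$, and the forms $L_i^{D-1}$ span a space of dimension $h$. Let $J$ be the span of all products $\xi_jL_i^{D-1}$. The next lemma follows from Macaulay's theorem and is proved in Appendix B.

**Lemma 8.** *Suppose that $x_1,\dots,x_m\in\mathbb R^t$ carry a relation that is unique up to scaling. If $m\le\binom{y+D}{D}$ for an integer $0\le y\le t$, then $\dim J\ge m-1+h(t-y)/D$.*

**Theorem 9.** *Fix $H_2,\dots,H_k$, and let $2\le n\le\binom{y+D}{D}$ for an integer $0\le y\le d$. For almost every set $P$ of $n$ points in $\mathbb R^d$, and for every choice of $a_1$,*
$$\rho(P)\ \ge\ \min\left(\frac{M}{1+\lambda(2M)},\ \frac{d-y}{1+D\,\lambda(n)}\right).$$

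*Proof.* After discarding a null set, we may assume that $P$ is in general position and that no $M$ or fewer points of $T(P)$ carry a relation. By Lemma 6, we may also assume that every subfamily of $T(P)$ with at least two points is expanding. We discard one more null set below.

Let $W\subseteq K$ have dimension $r$ less than the stated bound. By Fact 1 it suffices to show that $\pi_W(P)$ has no relation. Suppose that it has one, with minimal support $S$. On $S$ the relation is unique up to scaling. Let $m=|S|$ and $t=\dim\operatorname{aff}\pi_W(S)$. The relation also holds on $T(S)$, so $m>M$.

*Case 1: $t<d-r$.* The set $S$ lies in a flat of dimension $t+r<d$, so $m\le t+r+1$ by general position. Corollary 7 gives $r\ge m/(1+\lambda(m))$. This is at least $M$ if $m\ge2M$, and at least $M/(1+\lambda(2M))$ otherwise. Both contradict the choice of $r$.

*Case 2: $t=d-r$.* After permuting the coordinates, $W=\{(\Phi z,z):z\in\mathbb R^r\}$ for a $t\times r$ matrix $\Phi$. Write the points of $S$ as
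$$p_i=(x_i+\Phi z_i,\ z_i),\qquad x_i\in\mathbb R^t,\ z_i\in\mathbb R^r.\tag{4}$$
The $x_i$ are the points $\pi_W(p_i)$ in suitable linear coordinates. The choice of $r$ gives $t-y>D\lambda(n)r$, and Corollary 7 gives $h\ge(t+1)/\lambda(n)$. Thus $h(t-y)/D>rt$, and Lemma 8 yields
$$\dim J\ge m+rt.\tag{5}$$

We show that this confines $S$ to a null set, by a tangent space computation as in Terracini's lemma. Normalize $\mu_1=1$, and consider the polynomial map
$$\Psi(x_1,\dots,x_m,\mu_2,\dots,\mu_m)=\sum_i\mu_iL_i^D$$
on $\mathbb R^{mt+m-1}$. Let $Z$ be the set of zeros of $\Psi$ at which its derivative has rank at least $m+rt$. By the implicit function theorem, applied locally to $m+rt$ components of $\Psi$, the set $Z$ is covered by countably many smooth manifolds of dimension $mt-rt-1$.

Our points and their relation belong to $Z$. Indeed, the partial derivatives of $\Psi$ there are nonzero multiples of $\xi_jL_i^{D-1}$ for $j\ge1$, together with $L_2^D,\dots,L_m^D$. The span of the latter contains $L_1^D$, because $\Psi=0$. Since $L_i,\xi_1,\dots,\xi_t$ span all linear forms, the image of the derivative is $J$, and (5) applies.

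By (4), the tuple $(p_1,\dots,p_m)$ is the image under a polynomial map of a point of $Z$, the matrix $\Phi$, and the vectors $z_i$. It therefore lies in a countable union of smooth images of manifolds of dimension
$$(mt-rt-1)+rt+mr=md-1.$$
This union is a null set in $(\mathbb R^d)^m$. It depends only on $m$, $r$, and the permutation of the coordinates. There are finitely many choices for these and for the indices of $S$. Hence Case 2 does not occur for almost every $P$. ∎

**Corollary 10.** *Fix $D\ge3$. Let $k\to\infty$, with $d\ge k$ and $n=o(d^D)$. For any given hyperplanes, almost every set $P$ of $n$ points in $\mathbb R^d$ satisfies, for every choice of $a_1$,*
$$\rho(P)\ge(1-o(1))\min(d,M).$$

*Proof.* We can apply Theorem 9 with $y=o(d)$. Since $M$ is polynomial in $k$, the first term of the minimum is $(1-o(1))M$. If $d\ge2(D+1)M$, then the second term is at least $M$ for large $k$. Otherwise $n$ is polynomially bounded in $k$, so $\lambda(n)=o(1)$ and the second term is $(1-o(1))d$. ∎

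**Gaussian data.** Draw the points independently from the standard normal distribution. Let $a_i$ be the sign of the $i$-th coordinate, and let $H_i$ be the corresponding coordinate hyperplane. By Cover's theorem [6], linear functionals realize at most $2\sum_{i<N}\binom{n-1}{i}$ strict sign patterns on $n$ vectors in $\mathbb R^N$. For $n\ge3N$ and $N\to\infty$ this is a vanishing fraction of all patterns.

Since $a_1$ is independent of the other coordinates, $T(P)$ has a certificate with high probability once $n\ge3M$. So for $D\ge3$ and $3M\le n=o(d^D)$, Theorem 2 and Corollary 10 give
$$\rho(P)=(1-o(1))\min(d,M)$$
with high probability. For $n\ge3\binom{d+D}{D}$, Cover's theorem shows that projecting along the first axis suffices with high probability, and then $\rho(P)=1$. The order $d^D$ in Corollary 10 is therefore best possible.

## 5 Conclusion

One projection can hide a property from linear classifiers, however many other properties must be kept. For classifiers of degree $D$ the worst-case cost is exactly $\min\bigl(d,\binom{k+D-1}{D}\bigr)-k+1$. For $D\ge3$ and many properties, almost every set of $o(d^D)$ points costs asymptotically at least as much. These lower bounds concern a very modest goal, namely forcing a single classification error.

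Theorem 5 allows the other classifiers to be retrained, but Theorem 9 does not, and some restriction of this kind is needed. If $P$ is affinely independent and two labels differ only in $a_1$, then the projection that merges the two points is separability preserving. We do not know how much retraining saves on random data with many more points than dimensions. The true order of the error term in Corollary 10 also remains open.

## A Quadratic separability

For $D=2$, Theorem 9 gives $\rho(P)\ge\min(M/2,(d-y)/3)$. We show that the factor $1/2$ is asymptotically correct. We use the correspondence between quadratic relations and isotropic subspaces, which also underlies self-associated point sets [8].

A subspace is *totally isotropic* for a symmetric bilinear form if the form vanishes identically on it. By Witt's theorem, all maximal totally isotropic subspaces of a nondegenerate real form of signature $(b,c)$ have dimension $\min(b,c)$.

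**Theorem 11.** *Let $D=2$ and let $P$ be affinely independent. Then $\rho(P)$ is the minimum of $\max(b,c)$ over all certificates for $T(P)$, where $b$ and $c$ are the numbers of positive and negative entries of the certificate.*

*Proof.* Let $\mu$ be a certificate for $T(P)$ with support $S$. The form $\sum_{p\in S}\mu_pf_pf'_p$ on $\mathbb R^S$ has signature $(b,c)$. Let $U_W\subseteq\mathbb R^S$ consist of the vectors of values of affine functions on $\pi_W(S)$. Then $\mu$ is a certificate for $\pi_W(P)$ exactly if $U_W$ is totally isotropic.

Affine independence gives $\dim U_W\ge b+c-\dim W$. So isotropy requires $\dim W\ge\max(b,c)$. For $W\subseteq K$ every certificate for $\pi_W(P)$ is one for $T(P)$, which proves the lower bound.

Conversely, $U_K$ is totally isotropic. Extend it to a totally isotropic subspace $U$ of dimension $\min(b,c)$. Let $W=\{\sum_{p\in S}\theta_p\,p:\theta\in U^\perp\}$, where $U^\perp$ refers to the standard inner product. Then $\dim W\le\max(b,c)$. Since $U$ contains the constants and the coordinates of $T$, we have $W\subseteq K$. The values on $S$ of an affine function that is invariant under translation by $W$ form a vector orthogonal to $U^\perp$. Hence $U_W\subseteq U$, and $\mu$ is a certificate for $\pi_W(P)$. ∎

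Now let $u_1,\dots,u_k$ be the standard basis of $\mathbb R^k$. Choose signs $s_{ij}=\pm1$ for $i<j$, using each sign at least $\lfloor k(k-1)/4\rfloor$ times. The matrices $vv^{\mathsf T}$ for the $M$ vectors $v=u_i$ and $v=u_i+s_{ij}u_j$ form a basis of the symmetric matrices. In the expansion of $ww^{\mathsf T}$ for $w=(1,\dots,1)$, the matrix belonging to $u_i+s_{ij}u_j$ has coefficient $s_{ij}$.

Scale these $M+1$ vectors into an affine hyperplane that avoids the origin. This does not change the signs of the coefficients. We obtain $M+1$ points in $\mathbb R^{k-1}$ with a relation that is unique up to scaling and has at least $\lfloor k(k-1)/4\rfloor$ entries of each sign. Perturb the points so that no entry of the relation and no coordinate is zero, and let $a_1$ be the sign of the relation.

For $d\ge M$, lift the points along $T$ to an affinely independent set in $\mathbb R^d$, in which $a_1$ is then linearly separable. By Theorem 11, this set and all its small perturbations satisfy
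$$\rho(P)\le M+1-\lfloor k(k-1)/4\rfloor=(1/2+o(1))M.$$
Since $n=M+1=o(d^2)$, Corollary 10 fails for $D=2$.

## B Omitted proof

**Lemma 8.** *Suppose that $x_1,\dots,x_m\in\mathbb R^t$ carry a relation that is unique up to scaling. If $m\le\binom{y+D}{D}$ for an integer $0\le y\le t$, then $\dim J\ge m-1+h(t-y)/D$.*

*Proof.* We count weighted pairs of monomials in $b+1$ variables. For a monomial $w$ of degree $D-1$ and a variable $\xi_j$, give the pair $(w,\xi_jw)$ the exponent of $\xi_j$ in $\xi_jw$ as its weight. The pairs containing a given monomial of degree $D-1$ have total weight $b+D$. Those containing a given monomial of degree $D$ have total weight $D$.

Order monomials lexicographically. The span of the $L_i^{D-1}$ has $h$ distinct leading monomials, and their products with the variables are leading monomials of elements of $J$. Counting with $b=t$ gives
$$D\dim J\ge(t+D)\,h.$$

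The homogeneous ideal of the points $(1,x_i)$ has codimension $h$ in degree $D-1$ and codimension $m-1$ in degree $D$. By Macaulay's theorem [14], there is a monomial ideal with the same codimension in every degree, spanned in each degree by the lexicographically largest monomials. Since $m-1\le\binom{y+D}{D}$, the $m-1$ monomials of degree $D$ outside this ideal involve only the last $y+1$ variables. Their divisors of degree $D-1$ also lie outside the ideal, so there are at most $h$ of them. Counting with $b=y$ gives
$$D(m-1)\le(y+D)\,h.$$
Subtracting this inequality from the previous one proves the lemma. ∎
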